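# The Effective Dimension of Entropic GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic regularization of strength $\lambda$ is known to have two effects on a Wasserstein GAN. For Gaussian data and a linear generator, it soft-thresholds the data spectrum at $\lambda/2$. It also makes the generalization error decay as $n^{-1/2}$, with constants that can be exponential in the data dimension $d$. We show that the first effect extends far beyond Gaussian data and governs both generalization and training. Let $k$ count the eigenvalues above, or close to, the threshold. For every data distribution with finite second moments, each critical point of the linear GAN has its spectrum below the soft-thresholded data spectrum. Every local minimum is global once the latent dimension reaches the number of eigenvalues above the threshold, and this number is sharp. For sub-Gaussian data, every local minimum of the empirical loss then has generalization error and squared covariance error $\tilde O(d/n)$, with constants that depend on $k$ and not on $d$. For parametric classes of Lipschitz generators, with $k$ computed from a sub-Gaussian variance proxy, $e^{O(k)}$ times a polynomial number of samples suffice at any latent dimension. The exponential dependence on $k$ is necessary.

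## 1 Introduction

A Generative Adversarial Network (GAN) fits a map from a simple latent distribution to the data by minimizing a discrepancy between two distributions. When the discrepancy is an optimal transport cost, an entropic penalty is often added to make it cheaper to evaluate (Cuturi, 2013). One would like to know what the penalized model learns, how much data it needs, and whether local search finds it.

Exact answers are known mainly for linear generators and Gaussian data. There the unregularized GAN performs principal component analysis (PCA), but its empirical solution converges at the slow rate $n^{-2/d}$ (Feizi et al., 2017). Reshetova, Bai, Wu and Özgür (2021) showed that the penalty turns PCA into soft-thresholded PCA. By a separate argument, based on Mena and Niles-Weed (2019), they bounded the generalization error by $O_d(n^{-1/2})$. Their constant contains a power of order $5d/4$ and a further unspecified function of $d$. For non-Gaussian data, Huang et al. (2025) study one-dimensional and sliced unregularized models.

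Other statistical bounds replace $d$ by a quantity that must be small in advance. This may be the latent dimension (Luise et al., 2020), the intrinsic dimension of one marginal (Stromme, 2024; Groppe and Hundrieser, 2024), or the squared diameter of the supports divided by $\lambda$ (Rigollet and Stromme, 2025). None of these is small when the latent space is large and the data consist of a few strong directions plus noise of constant variance in all the others.

In this paper we show that the penalty reduces the dimension by itself. The dimension that remains is the number of directions in which the data variance exceeds $\lambda/2$. Section 3 shows that this number bounds the dimension of the learned distribution. Section 4 shows that it replaces $d$ in the exponential part of the sample complexity. Section 5 shows that it is the latent dimension at which spurious local minima disappear.

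## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms and $\langle A,B\rangle=\operatorname{Tr}A^TB$. Eigenvalues $\lambda_i(\cdot)$ are in decreasing order, with $\lambda_{d+1}=0$. Relative entropy is $D(\cdot\|\cdot)$. The latent variable is $X\sim\mathcal N(0,I_r)$, and $\gamma$ denotes its law and its density. The data $Y\in\mathbb R^d$ have finite second moments and covariance $K_Y$.

### 2.1 Entropic Wasserstein GANs

For a generator $G$ with output $Z=G(X)$, the entropic W2GAN loss is
$$\mathcal L(G)=W_{2,\lambda}^2(P_Z,P_Y)=\min_{\pi\in\Pi(P_Z,P_Y)}\mathbb E_\pi\|Z-Y\|^2+\lambda I_\pi(Z;Y).$$
Throughout, $\tau=\lambda/2>0$. Dividing $Y$ and $Z$ by $\sqrt\tau$ divides the loss by $\tau$ and changes $\lambda$ to $2$. We therefore **take $\tau=1$ in this section, in auxiliary results and in proofs**, unless stated otherwise. By data processing we may couple $Y$ with $X$ instead of $Z$, so
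$$\mathcal L(G)=\mathbb E\|Z\|^2+\mathbb E\|Y\|^2-2\Gamma(G),\qquad \Gamma(G)=\max_{\pi\in\Pi(\gamma,P_Y)}\mathbb E_\pi\langle G(X),Y\rangle-I_\pi(X;Y).\tag{1}$$

The maximizer $\pi$ is unique. It is the only coupling whose density with respect to $\gamma\otimes P_Y$ has the form
$$p(x,y)=e^{\langle G(x),y\rangle-\phi(x)-\psi(y)}$$
with integrable potentials (Nutz, 2022, Theorem 4.2). The marginal constraints read
$$\phi(x)=\ln\mathbb E\,e^{\langle G(x),Y\rangle-\psi(Y)},\qquad \psi(y)=\ln\mathbb E\,e^{\langle G(X),y\rangle-\phi(X)},\tag{2}$$
and we use them to define the potentials everywhere. Let $\nu$ be $P_Y$ or an empirical measure drawn from it. For every $\eta\in\Pi(\gamma,\nu)$,
$$D\big(\eta\,\|\,p\cdot(\gamma\otimes\nu)\big)=I_\eta(X;Y)-\mathbb E_\eta\langle G(X),Y\rangle+\mathbb E_\gamma\phi+\mathbb E_\nu\psi.\tag{3}$$
We normalize $\mathbb E\phi(X)=0$, so that $\mathbb E\psi(Y)=\Gamma$. If $\mathbb EY=0$, Jensen's inequality in (2) gives
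$$\phi\ge-\Gamma,\qquad \langle\mathbb EZ,y\rangle\le\psi(y)\le\Gamma+\ln\mathbb E\,e^{\langle Z,y\rangle}.\tag{4}$$

For a linear generator $G\in\mathbb R^{d\times r}$, the loss depends only on $K=GG^T$, and we denote it by $f(K)$. Under the optimal coupling, put
$$m(x)=\mathbb E[Y\mid X=x],\qquad V(x)=\operatorname{Cov}(Y\mid X=x),\qquad M(K)=\mathbb E\,V(X).$$
The law of $V(X)$ also depends only on $K$. Translating $Y$ changes $f$ by a constant and leaves $V$ unchanged.

### 2.2 Standard inequalities

We use the following classical facts.

- **Entropy inequality.** $\mathbb E_\mu h\le D(\mu\|\nu)+\ln\mathbb E_\nu e^h$.
- **Talagrand (1996).** $W_2^2(\mu,\gamma)\le 2D(\mu\|\gamma)$.
- **Brascamp and Lieb (1976).** If $h(y)-y^T\Sigma^{-1}y/2$ is convex, the law with density proportional to $e^{-h}$ has covariance at most $\Sigma$.

A vector $Y$ has *variance proxy* $\Sigma$ if $\mathbb Ee^{\langle\theta,Y-\mathbb EY\rangle}\le e^{\theta^T\Sigma\theta/2}$ for all $\theta$. It is *$\sigma^2$ sub-Gaussian* if one can take $\Sigma=\sigma^2I$. An $L$-Lipschitz function of $X$ is $L^2$ sub-Gaussian. If $Y$ is centered and $\sigma^2$ sub-Gaussian, and $\Pi$ is an orthogonal projection of rank $j$, then
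$$\mathbb E\exp\big(\|\Pi Y\|^2/4\sigma^2\big)\le2^{j/2}.\tag{5}$$
For independent copies $y_i$ of such a vector and absolute constants $c,C$ (Wainwright, 2019, Theorem 6.5),
$$P\Big\{\Big\|\frac1n\sum_iy_iy_i^T-K_Y\Big\|>\sigma^2\big(C\sqrt{d/n}+Cd/n+t\big)\Big\}\le Ce^{-cn\min(t,t^2)}.\tag{6}$$

## 3 Population Solution Beyond the Linear/Gaussian Setting

For Gaussian data, Reshetova et al. (2021, Theorem 1) found that the learned eigenvalues are $(\lambda_i(K_Y)-\tau)_+$ for $i\le r$. This is the extreme case of an inequality that holds for all data.

**Theorem 1.** *Let $P_Y$ have finite second moments. The loss is continuously differentiable on $\mathbb R^{d\times r}$, and every critical point $G$ satisfies*
$$\lambda_i(GG^T)\le\big(\lambda_i(K_Y)-\tau\big)_+,\qquad i=1,\dots,d.$$
*In particular, the rank of $G$ is at most*
$$k_\lambda:=\#\{i:\lambda_i(K_Y)>\lambda/2\}.$$
*Moreover, $f$ has a unique minimizer $K^*$ among positive semidefinite matrices, and $K^*$ obeys the same bounds.*

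The threshold also acts on nonlinear generators.

**Theorem 2.** *Let $Z=G(X)$ be square integrable.*

*(a) Let $Y\sim\mathcal N(0,K_Y)$ with $K_Y\succ0$. Suppose that $A=I$ locally minimizes $A\mapsto\mathcal L(AG)$, as it does at any local minimum of a network with an unconstrained linear last layer. Then $\mathbb EZZ^T$ commutes with $K_Y$, and $\mathbb EZZ^T\preceq(K_Y-\tau I)_+$.*

*(b) Let $Y$ have density $e^{-h}$ with $h(y)-y^T\Sigma^{-1}y/2$ convex, and let $G$ locally minimize $\mathcal L$ in $L^2(\gamma)$. Then all points $z,z'$ in the support of $P_Z$ satisfy*
$$(z-z')^T(\Sigma-\tau I)(z-z')\ge0.$$
*If $\lambda_{k+1}(\Sigma)<\tau$, the support therefore lies in a Lipschitz graph over the top $k$ eigendirections of $\Sigma$.*

The covariance alone cannot control an unrestricted generator on arbitrary data. Let $Y$ equal $\sqrt{\tau/2\epsilon}$ with probability $\epsilon$ and $0$ otherwise. Its variance is below $\tau$. Yet for small $\epsilon$, copying $Y$ costs almost nothing, while a constant generator costs about $\tau/2$.

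The value $\lambda=2\lambda_1(K_Y)$ also appears as the first critical temperature of deterministic annealing (Rose et al., 1990). The proof of (b) uses the self-consistency property that defines principal curves (Hastie and Stuetzle, 1989).

### 3.1 Proofs of Theorems 1 and 2

We first compute the gradient of $f$ and bound its curvature. Related concavity statements are known for spin glass free energies, in the limit (Auffinger and Chen, 2016) and at finite size under a transitive symmetry (Chen, Ho and Issa, 2026, Remark 5.6). We need a quantitative estimate that assumes no symmetry. Our proof uses the verification argument for stochastic Riccati equations (Bismut, 1976).

**Proposition 3.** *The map $M$ is continuous on the positive semidefinite cone. Let $K_0,K_1\succeq0$, $B=K_1-K_0$ and $K_t=K_0+tB$. Let $V_t$ be the conditional covariance at $K_t$, and let $\Pi$ project onto the range of $B$. Then*
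$$\frac{d}{dt}f(K_t)=\langle I-M(K_t),B\rangle,\tag{7}$$
$$\int_0^1\mathbb E\,\frac{\operatorname{Tr}(BV_tBV_t)}{1+2\operatorname{Tr}(K_tV_t)}\,dt\;\le\;\langle M(K_0)-M(K_1),B\rangle\;\le\;\|B\|^2\,\mathbb E\|\Pi(Y-\mathbb EY)\|^4.\tag{8}$$
*In particular, $f$ is convex.*

**Proof.** *Step 1: finitely supported data.* Let $P_Y=\sum_{i=1}^Nq_i\delta_{y_i}$ with all $q_i>0$, and let $E=\mathbf 1^\perp\subset\mathbb R^N$. In Steps 1–3, $A$ and $B$ denote symmetric operators on $E$, extended by zero on $\mathbf 1$. Inverses are taken on $E$. Put $\ell(g)=\ln\sum_ie^{g_i}$, let $\xi$ be standard normal in $E$, and define for $A\succeq0$
$$\Phi(A,g)=\mathbb E\,\ell(g+A^{1/2}\xi),\qquad u(A,q)=\min_{g\in E}\ \Phi(A,g)-\langle q,g\rangle.$$
The objective is strictly convex and coercive on $E$. Its minimizer $g$ solves $\nabla\Phi(A,g)=q$. Let $H=\nabla^2\Phi(A,g)$, where gradients of $\Phi$ are in $g$.

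Write $\partial_B$ for differentiation in $A$ along $B$. The heat equation gives $\partial_B\Phi=\frac12\operatorname{Tr}(B\nabla^2\Phi)$, and all derivatives of $\ell$ are bounded. Hence $\Phi$ is smooth for $A\succ0$, with derivatives that extend continuously to $A\succeq0$. By the implicit function theorem the same holds for $u$, and
$$\partial_Bu=\tfrac12\operatorname{Tr}(BH),\qquad \nabla_q^2u=-H^{-1}.\tag{9}$$

Let $U$ have rows $(y_i-N^{-1}\sum_jy_j)^T$, and take $A=UKU^T$ with $K=GG^T$. The coupling that selects $y_i$ with probability $\partial_i\ell(g+UGx)$ has the form required in Section 2.1, so it is optimal. Thus
$$f(K)=\operatorname{Tr}K-2u(UKU^T,q)+\text{const},\qquad V(x)=U^T\nabla^2\ell(g+UGx)\,U.\tag{10}$$
Equations (9) and (10) prove (7).

*Step 2: a Riccati equation.* Let $\mathcal Q(A,q)$ be minus the Hessian of $u$ in $A$. By (9), $\mathcal QB=-\frac12\partial_BH$, with $q$ held fixed. Differentiating $H=(-\nabla_q^2u)^{-1}$ gives
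$$\partial_BH=H(\nabla_q^2\partial_Bu)H,\qquad \partial_B^2H=H(\nabla_q^2\partial_B^2u)H+2(\partial_BH)H^{-1}(\partial_BH).$$
So $\kappa=\langle B,\mathcal QB\rangle$ satisfies, for every direction $A'$,
$$\partial_{A'}\kappa=-\tfrac12\operatorname{Tr}(A'\partial_B^2H)=\tfrac12\operatorname{Tr}(HA'H\,\nabla_q^2\kappa)-4\operatorname{Tr}\big(A'(\mathcal QB)H^{-1}(\mathcal QB)\big).\tag{11}$$
At $A=0$ we have $H=\operatorname{diag}(q)-qq^T$. Hence $\nabla_q^2\partial_Bu=-B$ there, and
$$\mathcal Q(0,q)B=\tfrac12HBH.\tag{12}$$

We claim that, uniformly in $(A,q)$,
$$\|H^{-1}\mathcal QB\|\le C_N\|B\|.\tag{13}$$
Write $H=\sum_{i<j}h_{ij}(e_i-e_j)(e_i-e_j)^T$, where $h_{ij}=\mathbb E[\partial_i\ell\,\partial_j\ell]>0$. Consider $v=h_{ij}H^{-1}(e_i-e_j)$. Each coordinate other than $v_i,v_j$ is a weighted average of the remaining ones, so the extremes of $v$ occur at $i$ and $j$. Also
$$h_{ij}(v_i-v_j)=v^THv\ge h_{ij}(v_i-v_j)^2.$$
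Since $v\in E$, it follows that $\|v\|_\infty\le1$.

Every first or second $g$-derivative of $h_{ij}$ is bounded in absolute value by $C_Nh_{ij}$. So $H^{-1}$ times any such derivative of $H$ is bounded. By the heat equation, the same is true of the $A$-derivatives of $H$ at fixed $g$. Finally, at fixed $q$, the vector $\partial_Bg=-\frac12\sum_aH^{-1}(\partial_{g_a}H)Be_a$ is bounded. The chain rule gives (13). As $\|H\|\le1$, the operator $\mathcal Q$ is bounded too.

*Step 3: a control representation.* Fix $A\succ0$, $q$ and the corresponding $g$. Let $\beta_s$ be a Brownian motion in $E$. Let $q_s$ and $H_s$ be the gradient and Hessian of $\Phi$ at $((1-s)A,\ g+A^{1/2}\beta_s)$. They are bounded martingales on $[0,1]$, and $dq_s=H_sA^{1/2}d\beta_s$. Put $\mathcal Q_s=\mathcal Q((1-s)A,q_s)$.

For a bounded adapted process $a_s$ of operators on $E$, set
$$B_s=B+\int_0^s(a_tA^{1/2}+A^{1/2}a_t^T)\,dt.$$
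By Itô's formula and (11), the drift of $\langle B_s,\mathcal Q_sB_s\rangle$ is
$$\big\|H_s^{1/2}a_s+2H_s^{-1/2}(\mathcal Q_sB_s)A^{1/2}\big\|_F^2-\|H_s^{1/2}a_s\|_F^2.$$
The process and its drift are bounded by (13), so we may take expectations. Using (12) and $H_s=\mathbb E[H_1\mid\mathcal F_s]$, we get
$$\langle B,\mathcal Q_0B\rangle\le\mathbb E\,J,\qquad J=\tfrac12\|H_1^{1/2}B_1H_1^{1/2}\|_F^2+\int_0^1\|H_1^{1/2}a_s\|_F^2\,ds.$$
Equality holds for $a_s=-2H_s^{-1}(\mathcal Q_sB_s)A^{1/2}$. This choice is admissible, because by (13) it makes $B_s$ solve a linear differential equation with bounded coefficients.

For any control, the triangle and Cauchy–Schwarz inequalities give, on every path,
$$\|H_1^{1/2}BH_1^{1/2}\|_F\le\|H_1^{1/2}B_1H_1^{1/2}\|_F+2\sqrt{\operatorname{Tr}(AH_1)}\int_0^1\|H_1^{1/2}a_s\|_F\,ds\le\sqrt{\big(2+4\operatorname{Tr}(AH_1)\big)J}.$$
Use the optimal control for a lower bound and $a=0$ for an upper bound. This yields
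$$\mathbb E\,\frac{\operatorname{Tr}(BH_1BH_1)}{1+2\operatorname{Tr}(AH_1)}\le-2\partial_B^2u\le\mathbb E\operatorname{Tr}(BH_1BH_1),\qquad H_1=\nabla^2\ell(g+A^{1/2}\beta_1).$$
These inequalities extend to singular $A$ by continuity. Now return to $B=K_1-K_0$, apply them at $UK_tU^T$ in direction $UBU^T$, and integrate over $t$ using (10). This proves (8), because $\operatorname{Tr}(BVBV)\le\|B\|^2(\operatorname{Tr}\Pi V)^2$ and $\mathbb E(\operatorname{Tr}\Pi V)^2\le\mathbb E\|\Pi(Y-\mathbb EY)\|^4$.

*Step 4: general data.* Let $G_j\to G$, and let $Y_j$ be functions of $Y$ with $Y_j\to Y$ in $L^2$. Extend the optimal coupling for $(G_j,Y_j)$ to a coupling $\pi_j$ of $(X,Y)$ by making $X-Y_j-Y$ a Markov chain. Then $\pi_j$ maximizes $\mathbb E\langle G_jX,Y_j\rangle-I(X;Y)$. This objective converges to that of (1) uniformly over couplings. The values therefore converge, and (3) gives $D(\pi_j\|\pi)\to0$.

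So the densities converge in $L^1$. All the couplings have the same $Y$-marginal, so the convergence also holds with weight $1+\|y\|^2$. The first two conditional moments of $Y_j$ given $X$ thus converge in $L^1(\gamma)$. The conditional covariances converge in probability. They are dominated by the conditional second moments, so they converge in $L^1$ as well.

Taking $Y_j=Y$ proves that $M$ is continuous. Next take $Y_j=\mathbb E[Y\mid\mathcal P_j]$ for finite partitions $\mathcal P_j$ that increase to the Borel $\sigma$-field. The integrated form of (7) passes to the limit by dominated convergence. The lower bound in (8) does so by Fatou's lemma, and the upper bound by Jensen's inequality. ∎

By (7), the gradient of $\Gamma$ at a linear generator is $MG$. By (1), $\Gamma$ lies above the affine function obtained by freezing the optimal coupling, and touches it at $G$. Consequently
$$\mathbb E_\pi[YX^T]=MG,\qquad \nabla\mathcal L(G)=2(I-M)G.\tag{14}$$

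**Proof of Theorem 1.** At a critical point, (14) gives $MG=G$ and $\mathbb E[m(X)X^T]=G$. Projecting $m(X)$ onto linear functions of $X$ shows that $\operatorname{Cov}(m(X))\succeq GG^T=K$. By the law of total covariance,
$$K_Y\succeq M+K,\qquad MK=K.\tag{15}$$
On the range of $K$, the matrix $M+K$ equals $I+K$. The min-max principle gives $\lambda_i(K_Y)\ge1+\lambda_i(K)$ for $i\le\operatorname{rank}K$, which is the claimed bound.

A minimizer of $f$ exists because $f$ is continuous and $f(K)\ge(\sqrt{\operatorname{Tr}K}-\sqrt{\operatorname{Tr}K_Y})^2$. Its square root is a critical point with $r=d$. So it obeys the bound, and by (15) its range lies in that of $K_Y$. If $K_0,K_1$ are two minimizers, $f$ is constant between them, and the middle term of (8) vanishes. Since $p>0$, each $V_t$ is almost surely positive definite on the range of $K_Y$. The lower bound in (8) forces $K_0=K_1$. ∎

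For later use, the optimality conditions at $K^*$ are
$$\Lambda:=I-M(K^*)\succeq0,\qquad\Lambda K^*=0.\tag{16}$$

**Proof of Theorem 2.** Freezing the optimal coupling gives an upper bound on $\mathcal L$ that is tight at $G$. So in both parts, $G$ locally minimizes $\mathbb E_\pi\|G(X)-Y\|^2$ over the allowed perturbations.

(a) This gives $K:=\mathbb EZZ^T=\mathbb EZY^T$. Apply (14) with the roles reversed, viewing $Y$ as the output of the linear generator $K_Y^{1/2}$ and $Z$ as the data. We get $K=NK_Y$, where $N=\mathbb E\operatorname{Cov}(Z\mid Y)$. All three matrices are symmetric, so they commute. Projecting $\mathbb E[Z\mid Y]$ onto linear functions of $Y$ gives
$$K\succeq N+KK_Y^{-1}K=KK_Y^{-1}(I+K).$$
In a common eigenbasis, each nonzero eigenvalue of $K$ is thus at most the matching eigenvalue of $K_Y$ minus one.

(b) Here $Z=\mathbb E[Y\mid X]$. Let $\bar m(z)$ be the mean of the law with density proportional to $e^{\langle z,y\rangle-\psi(y)-h(y)}$. Then $\bar m(Z)=Z$ almost surely, and by continuity $\bar m$ fixes the support of $P_Z$ pointwise. The function $\psi$ is convex by (2). The Jacobian of $\bar m$ is the covariance of this law, so it is at most $\Sigma$ by the Brascamp–Lieb inequality. For $z,z'$ in the support,
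$$\|z-z'\|^2=\langle\bar m(z)-\bar m(z'),z-z'\rangle\le(z-z')^T\Sigma(z-z').$$
Split $z-z'=v_1+v_2$ along the top $k$ eigendirections and the rest. Then $(1-\lambda_{k+1}(\Sigma))\|v_2\|^2\le\lambda_1(\Sigma)\|v_1\|^2$, which is the Lipschitz graph property. ∎

## 4 Generalization Error of Empirical Solution

We now replace $P_Y$ by the empirical distribution $Q_Y^n$ of independent samples $y_1,\dots,y_n$. A hat marks a quantity computed from $Q_Y^n$. The next theorem puts no upper bound on the latent dimension or on the rank of $K_Y$. It does not assume that the model is well specified.

**Theorem 4.** *Let $Y$ be $\sigma^2$ sub-Gaussian, and suppose that $\lambda_{k+1}(K_Y)\le(1-\delta)\tau$ for some $k\ge1$ and $\delta\in(0,1)$. Let $r\ge k$. Let $G_n$ be any measurable choice of local minimizer of the empirical loss on $\mathbb R^{d\times r}$, and put $K_n=G_nG_n^T$. There is a constant $C$, depending only on $k$, $\delta$ and $\sigma^2/\tau$, such that for $n\ge Cd$,*
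$$\frac1\tau\,\mathbb E\big[f(K_n)-f(K^*)\big]+\frac1{\tau^2}\,\mathbb E\|K_n-K^*\|_F^2\le C\,\frac{d\,(\ln n)^{k+3}}{n}.$$

The covariance bound is minimax optimal in $d$ and $n$, up to the logarithm. Indeed, for Gaussian data with $K_Y=\tau(I/2+2vv^T)$ and $\|v\|=1$, we have $K^*=\frac32\tau vv^T$. Estimating $vv^T$ in this spiked model has squared Frobenius risk of order $d/n$ (Cai, Ma and Wu, 2013). Niles-Weed and Rigollet (2022) obtain a related separation of $d$ and $k$ by searching explicitly over $k$-dimensional projections. Here the estimator does not need to know $k$.

The dependence on $d$ remains polynomial for nonlinear generators. Say that a class $\mathcal G$ has *size $(b,w)$* if it lies in the ball of radius $b$ of $L^2(\gamma)$ and contains, for each $\epsilon\in(0,1]$, an $\epsilon b$-net with at most $(3/\epsilon)^w$ elements. We take $w\ge1$. It plays the role of the number of parameters.

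**Theorem 5.** *Let $Y$ be centered with variance proxy $\Sigma$, where $\lambda_1(\Sigma)\le\sigma^2$ and $\lambda_{k+1}(\Sigma)\le(1-\delta)\tau$ for some $\delta\in(0,1)$. Let $\mathcal G$ be a class of $L$-Lipschitz generators of size $(b,w)$ that contains $0$, with any latent dimension. Let $G^*$ and $G_n$ minimize the population and empirical losses over $\mathcal G$. Then for $n\ge\max(2,w\ln n)$,*
$$\mathbb E\big[\mathcal L(G_n)-\mathcal L(G^*)\big]\le C(\tau d+b^2)\sqrt{\frac{w\ln n}{n}}+C\tau\sqrt d\,\Big(\frac{e^{Ck}}{n}\Big)^{\alpha/2}.$$
*Here $\alpha=\min\{1,\tau^2/(16L^2\sigma^2)\}$, and $C$ depends only on $\delta$, $\sigma^2/\tau$ and $L^2/\tau$.*

The exponential dependence on $k$ cannot be removed, and the threshold cannot be raised.

**Proposition 6.** *Let $Y\sim\mathcal N(0,\sigma^2I_k)$ with $\sigma^2>\tau$, and let $n\ge k$. Any linear generator $G_n$ whose empirical loss is at most that of $0$ satisfies*
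$$\mathbb E\big[\mathcal L(G_n)-f(K^*)\big]\ge k\big(\sigma^2-\tau-\tau\ln(\sigma^2/\tau)\big)-C\sigma^4\tau^{-1}\ln n,$$
*where $C$ is an absolute constant.*

### 4.1 Proofs

The first lemma combines soft covering (Wyner, 1975; Cuff, 2013) with a transport step that repairs a marginal, as in output-constrained source coding (Saldi et al., 2015).

**Lemma 7.** *Fix a generator with optimal population coupling $\pi$ of density $p$. Let $\pi'=p\cdot(\gamma\otimes Q_Y^n)$. Its first marginal is $\rho\gamma$, where $\rho(x)=\frac1n\sum_ip(x,y_i)$. Given the sample, draw $(X',Y')\sim\pi'$. Then draw $X\sim\gamma$ from $X'$ alone, by a $W_2$-optimal coupling.*

*Averaged over the sample, $(X',Y')$ has law $\pi$. Given the sample, $(X,Y')$ couples $\gamma$ with $Q_Y^n$, and $I(X;Y')\le\mathbb E_{\pi'}\ln p$. Moreover,*
$$\mathbb E\|X-X'\|^2\le2\int\ln\Big(1+\frac{\mathbb E\,p(x,Y)^2}{n}\Big)\,d\gamma(x).$$

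**Proof.** The statements about the laws follow from (2). By data processing,
$$I(X;Y')\le I(X';Y')=\mathbb E_{\pi'}\ln p-D(\rho\gamma\|\gamma).$$
Since $\mathbb E\rho(x)=1$, Jensen's inequality gives $\mathbb E[\rho\ln\rho]\le\ln\mathbb E\rho^2\le\ln(1+\mathbb Ep(x,Y)^2/n)$. Integrate over $x$ and apply Talagrand's inequality. ∎

Until the end of the proof of Theorem 4, the constants $c,C>0$ depend only on $k,\delta,\sigma$. We may assume $\mathbb EY=0$ and $\delta\le1/2$. Let $\mathcal E$ be the event that both of the following hold:

- $\max_i\|y_i\|^2\le C(d+\ln n)$;
- every subsample of at least $(1-\epsilon)n$ points has covariance and second moment matrix within $\delta$ of $K_Y$ in operator norm.

By (6), and by (5) applied to its mean, a given subsample fails with probability at most $Ce^{-cn}$ when $n\ge Cd$. Here $c$ does not depend on $\epsilon\le1/2$. For a small constant $\epsilon$ there are at most $e^{cn/2}$ such subsamples. Using (5) for the maximum as well, we get $P(\mathcal E^c)\le Cn^{-10}$.

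The next lemma reduces the theorem to the error of the gradient at the single point $K^*$. It follows the restricted strong convexity method of Negahban et al. (2012). It uses Theorem 10(a) below, whose proof relies only on Section 3.

**Lemma 8.** *Let $\zeta=\|\hat M(K^*)-M(K^*)\|$. On $\mathcal E$,*
$$\|K_n-K^*\|_F^2+f(K_n)-f(K^*)\le C\zeta^2.$$

**Proof.** On $\mathcal E$ we have $\lambda_{k+1}(\hat K_Y)\le1$. By Theorem 10(a) applied to $Q_Y^n$, the matrix $K_n$ minimizes $\hat f$ over the whole cone. By Theorem 1, both $K_n$ and $K^*$ have rank at most $k$ and norm at most $C$.

Let $B=K_n-K^*$, let $\Pi$ project onto the sum of their ranges, and let $\bar y$ be the sample mean. By Markov's inequality, for a large constant $R$ the set $S=\{i:\|\Pi(y_i-\bar y)\|\le R\}$ has at least $(1-\epsilon)n$ elements. Let $\tilde K$ be the covariance of this subsample. We claim that
$$\langle\hat M(K^*)-\hat M(K_n),B\rangle\ge c\operatorname{Tr}(B\tilde KB\tilde K).\tag{17}$$

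To see this, center the sample and write $K_t=K^*+tB=GG^T$ with $G\in\mathbb R^{d\times2k}$. Then $0\le\hat\Gamma(G)\le C$ by Cauchy–Schwarz. By (4), $\hat\phi\ge-C$, and $\hat\psi(y_i)\le C+\|G^Ty_i\|^2/2\le C$ for $i\in S$. Also $\mathbb E\hat\phi=0$ and $\mathbb E\operatorname{Tr}(K_t\hat V_t)\le\operatorname{Tr}(K_t\hat K_Y)\le C$.

By Markov's inequality, with $\gamma$-probability at least $1/2$ the quantities $\|x\|$, $\hat\phi(x)$ and $\operatorname{Tr}(K_t\hat V_t(x))$ are all at most $C$. For such $x$ we have $\hat p(x,y_i)\ge c$ for every $i\in S$, so $\hat V_t(x)\succeq c\tilde K$. The map $V\mapsto\operatorname{Tr}(BVBV)$ is increasing on the positive semidefinite cone. Thus (8) gives (17).

Optimality of $K_n$ gives $\langle\hat M(K_n)-I,B\rangle\ge0$. By (16), $\langle I-M(K^*),B\rangle=\langle\Lambda,K_n\rangle\ge0$. Adding these two relations to (17),
$$c\operatorname{Tr}(B\tilde KB\tilde K)+\langle\Lambda,K_n\rangle\le\langle\hat M(K^*)-M(K^*),B\rangle\le\sqrt{2k}\,\zeta\|B\|_F.\tag{18}$$

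The matrix $\tilde K$ may be singular, but $\Lambda$ compensates for this. Since $M(K^*)\preceq K_Y$, we have $\tilde K+\Lambda\succeq I/2$. Since $B\Lambda B=K_n\Lambda K_n$ by (16),
$$\tfrac14\|B\|_F^2\le\operatorname{Tr}(B\tilde KB\tilde K)+\operatorname{Tr}\big(B\Lambda B(2\tilde K+\Lambda)\big)\le\operatorname{Tr}(B\tilde KB\tilde K)+C\langle\Lambda,K_n\rangle.$$
Together with (18), this gives $\|B\|_F^2+\langle\Lambda,K_n\rangle\le C\zeta^2$. Finally, convexity, the upper bound in (8), and (5) give
$$f(K_n)-f(K^*)\le\langle I-M(K_n),B\rangle\le\langle\Lambda,K_n\rangle+C\|B\|^2.\qquad∎$$

**Lemma 9.** *For $n\ge Cd$, we have $\mathbb E[\zeta^2\mathbf 1_{\mathcal E}]\le Cd(\ln n)^{k+3}/n$.*

**Proof.** Write $K^*=GG^T$ with $G\in\mathbb R^{d\times k}$, and use the notation of Lemma 7 for this generator. Let $m'$ and $M'$ be the conditional mean and the average conditional covariance of $Y'$ given $X'$ under $\pi'$. Put $\eta_n=(\ln n)^{k+1}/n$. We compare both $\hat M=\hat M(K^*)$ and $M=M(K^*)$ with $M'$.

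*Step 1: the population coupling.* By (4), $\psi\ge0$ and $\phi\ge-C$. Hence $\phi$ is finite and smooth, with $\nabla\phi=G^Tm$ and $\nabla^2\phi=G^TVG$. Let $\pi_x$ be the law of $Y$ given $X=x$, and let $s^2$ be its second moment on the range of $G$. Then $D(\pi_x\|P_Y)\le C(1+\|x\|s)$. The entropy inequality and (5) give $s^2\le C(1+D(\pi_x\|P_Y))$. So both quantities are at most $C(1+\|x\|)^2$. Applying the entropy inequality to $\|Y\|^2$ as well, we obtain
$$\operatorname{Tr}\nabla^2\phi(x)\le C(1+\|x\|)^2,\qquad\operatorname{Tr}V(x)\le Cd(1+\|x\|)^2.\tag{19}$$

For each $y$, the function $p(\cdot,y)\gamma(\cdot)$ is a probability density whose logarithm has Hessian $-I-\nabla^2\phi$. Integrate it over the ball of radius $1/(1+\|x\|)$ around $x$. Use Taylor's formula for the logarithm, and remove the linear term by Jensen's inequality. This gives
$$p(x,y)\le\bar p(x):=C(1+\|x\|)^k/\gamma(x).$$
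Let $\omega=\min(1,\bar p/n)$. Splitting the integral at $\|x\|^2=C\ln n$ shows that
$$\int(1+\|x\|)^2\,\omega\,d\gamma\le C\eta_n.\tag{20}$$
We have $\mathbb Ep(x,Y)^2\le\bar p(x)$ and $\ln(1+\bar p/n)\le C(1+\|x\|)^2\omega$. So Lemma 7 gives
$$\mathbb E\|X-X'\|^2\le C\eta_n.\tag{21}$$

*Step 2: conditional means.* For every fixed matrix $A$ and every $x$, we claim that
$$\mathbb E\big[\rho(x)\|A(m'(x)-m(x))\|^2\big]\le C\,\omega(x)\operatorname{Tr}(AV(x)A^T).\tag{22}$$
Denote the trace by $T$. By Jensen's inequality, the variable on the left is at most $\frac1n\sum_ip(x,y_i)\|A(y_i-m)\|^2$, which has mean $T$. This settles the case $\bar p\ge n$.

Otherwise, note that $\rho(m'-m)=\frac1n\sum_ip(x,y_i)(y_i-m)$ is an average of independent centered vectors. The event $\rho\ge1/2$ therefore contributes at most $2\bar pT/n$. On the event $\rho<1/2$, use the Jensen bound. Its $i$th term is independent of the larger event $\{\frac1n\sum_{j\ne i}p(x,y_j)<1/2\}$, which has probability at most $16\bar p/n$ by Chebyshev's inequality when $n\ge4$. This proves (22).

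*Step 3: from $M'$ to $\hat M$.* By (3), the empirical optimal coupling $\hat\pi$ minimizes $D(\cdot\|\pi')$ over $\Pi(\gamma,Q_Y^n)$. Put $\Delta=D(\hat\pi\|\pi')$. Comparing with the coupling of Lemma 7 and using (19),
$$\begin{aligned}\mathbb E\Delta&\le\mathbb E\big[\ln p(X',Y')-\ln p(X,Y')\big]\\&=\mathbb E\big[\phi(X)-\phi(X')-\langle X-X',G^Tm'(X')\rangle\big]\\&\le C\,\mathbb E\big[(1+\|X\|+\|X'\|)^2\|X-X'\|^2\big]+\mathbb E\big[\|X-X'\|\,\|G^T(m'-m)(X')\|\big].\end{aligned}$$
Averaged over the sample, $X$ and $X'$ are both standard normal. Truncating their squared norms at $C\ln n$ and using (21) bounds the first term by $C\eta_n\ln n$. The second is at most $C\eta_n$, by Cauchy–Schwarz and (19)–(22). Thus $\mathbb E\Delta\le C\eta_n\ln n$.

Under each of $\hat\pi$ and $\pi'$, draw two data points $Y_1,Y_2$ independently given the latent variable. By the chain rule, the two laws of $(Y_1,Y_2)$ have relative entropy at most $2\Delta$. For a unit vector $v$, the function $h=\frac12\langle v,Y_1-Y_2\rangle^2$ has means $v^T\hat Mv$ and $v^TM'v$ under these laws. On $\mathcal E$, its second moment under either law is at most
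$$\frac4n\sum_i\langle v,y_i\rangle^4\le C(d+\ln n).$$
Cauchy–Schwarz and the bound of squared Hellinger distance by relative entropy give
$$|\mathbb E_\mu h-\mathbb E_\nu h|^2\le2(\mathbb E_\mu h^2+\mathbb E_\nu h^2)\,D(\mu\|\nu).$$
Hence $\|\hat M-M'\|^2\le C(d+\ln n)\Delta$ on $\mathcal E$.

*Step 4: from $M$ to $M'$.* Write $M'=M_1-M_2$, where
$$M_1=\mathbb E_{\pi'}(Y'-m(X'))(Y'-m(X'))^T,\qquad M_2=\int\rho\,(m'-m)(m'-m)^T\,d\gamma.$$
By (19), (20) and (22), $\mathbb E\|M_2\|\le Cd\eta_n$. Extend the sample to independent pairs $(x_i,y_i)\sim\pi$. The residuals $y_i-m(x_i)$ are centered, $4\sigma^2$ sub-Gaussian, and have covariance $M$. The matrix $M_1$ is the conditional expectation of their empirical second moment given the sample. Jensen's inequality and (6) give $\mathbb E\|M_1-M\|^2\le Cd/n$.

On $\mathcal E$ we have $\zeta\le C$, so
$$\zeta^2\le C\big(\|\hat M-M'\|^2+\|M_1-M\|^2+\|M_2\|\big).$$
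Taking expectations proves the lemma. ∎

**Proof of Theorem 4.** Lemmas 8 and 9 bound the contribution of $\mathcal E$. For every sample, Theorem 1 gives $\operatorname{Tr}K_n\le\operatorname{Tr}\hat K_Y$. Also $0\le f(K)\le\operatorname{Tr}K+\operatorname{Tr}K_Y$. Both error terms therefore have $L^2$ norm at most $Cd^2$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $Cd^2n^{-5}\le C/n$. ∎

**Proof of Theorem 5.** Constants now depend only on $\delta,\sigma,L$. By (1) and the optimality of $G_n$,
$$\mathcal L(G_n)-\mathcal L(G^*)\le2\sup_{G\in\mathcal G}\big(\hat\Gamma(G)-\Gamma(G)\big)+2\big(\Gamma(G^*)-\hat\Gamma(G^*)\big).\tag{23}$$

*The first term.* For fixed $G$, (3) with $\eta=\hat\pi$ gives
$$\hat\Gamma(G)-\Gamma(G)\le\frac1n\sum_i\psi(y_i)-\mathbb E\psi(Y).$$
We have $0\le\Gamma\le b\sigma\sqrt d$. So (4) gives $|\psi(y)|\le b\sigma\sqrt d+b\|y\|+L^2\|y\|^2/2$, and by (5) the sub-exponential norm of $\psi(Y)$ is at most $C(d+b^2)$. Apply Bernstein's inequality and a union bound over a $(b/n)$-net. The expected maximum over the net is at most $C(d+b^2)\sqrt{w\ln n/n}$.

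The maps $\Gamma$ and $\hat\Gamma$ are Lipschitz on $L^2(\gamma)$, with constants $(\mathbb E\|Y\|^2)^{1/2}$ and $(\frac1n\sum_i\|y_i\|^2)^{1/2}$. Passing from the net to $\mathcal G$ adds at most $2b\sigma\sqrt d/n$ in expectation.

*The population solution has small variance.* Split $Z=G^*(X)=Z_1+Z_2$ along the top $k$ eigendirections of $\Sigma$ and the rest. Put $s_j^2=\mathbb E\|Z_j\|^2$. Cauchy–Schwarz gives $\mathbb E_\pi\langle Z_1,Y\rangle\le\sigma\sqrt k\,s_1$. The entropy inequality, applied conditionally on $X$, gives
$$\mathbb E_\pi\langle Z_2,Y\rangle\le I_\pi(X;Y)+(1-\delta)s_2^2/2.$$
Since $\mathcal L(G^*)\le\mathcal L(0)$,
$$s_1^2+s_2^2\le2\Gamma(G^*)\le2\sigma\sqrt k\,s_1+(1-\delta)s_2^2.$$
Hence $s_1^2\le4k\sigma^2$ and $s_2^2\le k\sigma^2/\delta$. Both $\mathbb E\|Z\|^2$ and $\Gamma(G^*)$ are therefore at most $Ck$.

*The second term.* Let $R(x)=\|G^*(x)-\mathbb EZ\|$. By (4), $\ln p(x,y)\le\langle G^*(x)-\mathbb EZ,y\rangle+Ck$. So
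$$\mathbb E\,p(x,Y)^2\le e^{Ck+2\sigma^2R(x)^2}.$$
The function $R$ is $L$-Lipschitz, and $R^2\le Ck+2(R-\mathbb ER)^2$. By the choice of $\alpha$ and (5), $\mathbb Ee^{4\alpha\sigma^2(R-\mathbb ER)^2}\le\sqrt2$. Using $\ln(1+t)\le t^\alpha/\alpha$ in Lemma 7 gives $\mathbb E\|X-X'\|^2\le C(e^{Ck}/n)^\alpha$.

The coupling of that lemma is feasible for $\hat\Gamma(G^*)$, and $(X',Y')$ has law $\pi$ after averaging. Thus
$$\mathbb E\hat\Gamma(G^*)\ge\mathbb E\langle G^*(X),Y'\rangle-\mathbb E_\pi\ln p\ge\Gamma(G^*)-L\sigma\sqrt d\,\big(\mathbb E\|X-X'\|^2\big)^{1/2}.$$
Substituting both bounds in (23) finishes the proof. ∎

**Proof of Proposition 6.** The assumption and (1) give $\|G_n\|_F\le2\|\mathbb E_{\hat\pi}YX^T\|_F$. By Cauchy–Schwarz in each column, and then the entropy inequality,
$$\|\mathbb E_{\hat\pi}YX^T\|_F^2\le\|\hat K_Y\|\;\mathbb E_{\hat\pi}\big\|\mathbb E_{\hat\pi}[X\mid Y]\big\|^2\le2\|\hat K_Y\|\,I_{\hat\pi}(X;Y)\le2\|\hat K_Y\|\ln n.$$
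By (6), $K_n=G_nG_n^T$ therefore satisfies $\mathbb E\operatorname{Tr}K_n\le C\sigma^2\ln n$. Since $M(0)=\sigma^2I$, convexity gives $f(K_n)\ge k\sigma^2-(\sigma^2-1)\operatorname{Tr}K_n$. On the other hand, writing $Y$ as $Z$ plus independent standard normal noise shows that $f(K^*)\le k(1+\ln\sigma^2)$. ∎

## 5 Computational Convergence

Existing guarantees for training entropic GANs give convergence to approximately stationary points (Sanjabi et al., 2018). For linear generators we can describe the stationary points for any data distribution, including an empirical one.

**Theorem 10.**

*(a) Let $P_Y$ have finite second moments, and let $r\ge k_\lambda$. For every critical point $G\in\mathbb R^{d\times r}$, either $GG^T=K^*$, or there are a direction $G'$ and $c>0$ with*
$$\mathcal L(G+tG')=\mathcal L(G)-ct^2+o(t^2).$$
*In particular, every local minimum is global and generates $\mathcal N(0,K^*)$.*

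*(b) For every $r\ge1$, there are $\lambda>0$ and a sub-Gaussian distribution with $k_\lambda=r+1$ for which the loss on $\mathbb R^{d\times r}$ has a local minimum that is not global.*

Part (a) uses a known principle: rank-deficient local minima of a factorized convex problem are global (Burer and Monteiro, 2003; Journée et al., 2010). The new point is that the threshold forces every suboptimal critical point to be rank deficient.

**Proof.** (a) Let $K=GG^T$ and $M=M(K)$. If $M\preceq I$, convexity and (15) give $f(K')\ge f(K)+\langle I-M,K'\rangle\ge f(K)$ for all $K'\succeq0$. So $K=K^*$.

Otherwise $M$ has a unit eigenvector $v$ with eigenvalue $\mu>1$. Since $MG=G$, it is orthogonal to the range of $G$. By (15), $K_Y\succeq M+K\succ I$ on the span of $v$ and that range. Hence $\operatorname{rank}G+1\le k_\lambda\le r$. Choose a unit vector $e\in\ker G$. The generator $G+tve^T$ has covariance $K+t^2vv^T$. By (7), its loss is $\mathcal L(G)-(\mu-1)t^2+o(t^2)$.

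(b) Here we let $\lambda$ vary and write $\mathcal L_\lambda$ for the loss. Let $d=r+1$, take $a>1$ close to $1$, and put $s^2=1+a^2$. Let $Y=(Y_1,Y_2)\in\mathbb R^{r-1}\times\mathbb R^2$ have independent blocks, with $Y_1\sim\mathcal N(0,s^2I)$ and $Y_2$ uniform on $\{(\pm a,\pm1)\}$. Then $k_\lambda=r+1$ for $\lambda<2$.

For a unit vector $v\in\mathbb R^2$, let $\mu(v)$ be the largest covariance of $\langle v,Y_2\rangle$ with a standard normal variable $\xi$. The monotone coupling gives
$$\mu(v)=c_1\max(a|v_1|,|v_2|)+c_2\min(a|v_1|,|v_2|).$$
Here $c_1=\mathbb E|\xi|$ and $c_2=\mathbb E[|\xi|\operatorname{sign}(|\xi|-q)]\in(0,c_1)$, where $q$ is the median of $|\xi|$.

Suppose that $\mathcal L_0(G)<s^2$. The variance of $Y$ orthogonal to the range of $G$ is then less than $s^2$. So this range is a hyperplane that does not contain $\{0\}\times\mathbb R^2$. It meets that plane in a line $\mathbb Rv$, which depends continuously on $G$. Its unit normal is orthogonal to $v$, so the variance of $Y$ along the normal is at least $\mathbb E\langle v^\perp,Y_2\rangle^2$. The transport cost along $v$ is at least $\mathbb E\langle v,Y_2\rangle^2-\mu(v)^2$. Adding the two gives
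$$\mathcal L_0(G)\ge s^2-\mu(v)^2,$$
with equality for $G=\operatorname{diag}(sI_{r-1},\mu(v)v)$.

On the regions $a|v_1|>|v_2|$ and $a|v_1|<|v_2|$, the maxima of $\mu^2$ are $a^2c_1^2+c_2^2$ and $c_1^2+a^2c_2^2$, respectively. The first is larger. On their common boundary, $\mu^2=(c_1+c_2)^2a^2/(1+a^2)$, which is smaller than both when $a$ is close to $1$. Thus for a suitable $c<s^2$, the set $\{\mathcal L_0\le c\}$ is the disjoint union of two compact sets $\mathcal A_1,\mathcal A_2$ with
$$\min_{\mathcal A_1}\mathcal L_0<\min_{\mathcal A_2}\mathcal L_0<c.$$

We have $\mathcal L_\lambda\downarrow\mathcal L_0$ pointwise as $\lambda\downarrow0$. Indeed, replacing $X$ by $\sqrt{1-\epsilon}\,X+\sqrt\epsilon\,\tilde X$ in an optimal coupling, with $\tilde X$ an independent copy, makes the mutual information finite. For small $\lambda$, therefore,
$$\min_{\mathcal A_1}\mathcal L_\lambda<\min_{\mathcal A_2}\mathcal L_\lambda<c.$$
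Outside $\mathcal A_1\cup\mathcal A_2$ we have $\mathcal L_\lambda>c$. A minimizer over $\mathcal A_2$ is thus a local minimum that is not global. ∎

The solution can also be computed directly in the covariance. In the original units, suppose that $\|Y-\mathbb EY\|\le R$. Proposition 3 shows that $f$ is convex, with gradient $I-M/\tau$ and curvature at most $R^4/\tau^3$. Projected gradient descent with step $\eta=\tau^3/R^4$ reads
$$K_{t+1}=\big(K_t+\eta M(K_t)/\tau-\eta I\big)_+,\qquad K_0=0.$$
Each step solves one entropic transport problem and soft-thresholds one matrix. The standard analysis (Beck and Teboulle, 2009, Theorem 3.1) bounds the error after $T$ steps by $\|K^*\|_F^2/(2\eta T)$. By Theorem 1, this is at most $R^8/(2\tau^3T)$.

## 6 Conclusion

Soft thresholding in entropic GANs is not special to the linear/Gaussian model. The number of directions above the threshold bounds the dimension of what is learned, sets the exponential part of the sample complexity, and gives the latent dimension at which linear training has no spurious local minima. We have not optimized the dependence on $k$ in Theorem 4 or the exponent $\alpha$ in Theorem 5. The results do not cover the Sinkhorn GAN, whose debiasing term removes the threshold on which the proofs rely.
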